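\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}
\title{Sharp estimates of computational complexity and memory usage for
multi-frontal direct solvers on tensor-product spline spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cost of a multi-frontal direct solver depends on the continuity of the
spline space and on the order of elimination. This paper determines the least
operation count and the least factor storage over all orderings, up to constants
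that depend only on the spatial dimension. The space may be any continuous
tensor-product spline space, with arbitrary degrees and knot multiplicities.
Costs are counted from the sparsity pattern, with diagonal pivots and no
cancellation. Both minima are given by an explicit formula, one multi-frontal
ordering attains both orders of magnitude, and no change of basis lowers them.
It follows that the known estimates for $C^0$ and $C^{p-1}$ spaces are sharp. We
also find the order of the best speed-up that refined isogeometric analysis can
give for a prescribed number of added unknowns.

In two dimensions we go beyond elimination. For $C^{p-1}$ splines with $p\ge2$,
$N$ unknowns and equally many elements, at least $p+2$, in each direction, every
rational algorithm for the determinant of the reaction--diffusion matrix with a
variable reaction coefficient needs $\Omega((p\sqrt N)^\omega)$ operations. Here
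$\omega$ is the exponent of matrix multiplication, and this exponent is optimal.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The aim of this paper is to find how cheap the direct solution of an
isogeometric \cite{Hughes} linear system can be made. We consider all continuous
tensor-product spline spaces and all elimination orderings, and we obtain upper
and lower bounds of the same order.

Our starting point is the work of Collier, Pardo, Paszynski and Calo
\cite{Source}; see also \cite{Cost}. They estimated the floating point
operations (FLOPS) and the memory used by the multi-frontal solver \cite{Duff} in
dimensions $d\le3$. With $N$ unknowns and degree $p$ in three dimensions, they
found $O(Np^6+N^2)$ FLOPS for $C^0$ B-splines and $O(p^3N^2)$ FLOPS for
$C^{p-1}$ B-splines. These are upper bounds for one elimination tree, on a mesh
with the same degree, continuity and size in each direction.

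Later work made the continuity a design parameter. In refined isogeometric
analysis, Garcia et al.\ \cite{rIGA} insert $C^0$ hyperplanes into a $C^{p-1}$
space and estimate a gain between $p^2$ and $p^3$. Separators of arbitrary
continuity are optimized in \cite{OrIGA}, and vector-valued spaces are treated in
\cite{Hashemian}. Estimates for meshes refined towards singularities appear in
\cite{Skotniczny}. To our knowledge, no lower bound over all orderings is
available for spaces whose continuity varies from knot to knot.

For regular grids of low order, nested dissection \cite{George,LRT} is optimal up
to a constant, by the argument of Hoffman, Martin and Rose \cite{HMR}. This
suggests that the estimates of \cite{Source} are sharp, but it does not cover
varying continuity. On general graphs, minimizing the fill is NP-hard
\cite{Yannakakis}. Minimizing the FLOPS is also NP-hard, and the two problems can
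have different solutions \cite{LuceNg}. The orderings of Agrawal, Klein and Ravi
\cite{AKR} come within polylogarithmic factors of the optimum when the vertex
degrees are bounded, whereas the degrees in a spline graph grow like $p^d$.

Our main result, Theorem~\ref{t:main}, gives the optimal cost of every space
under consideration within a factor that depends only on $d$. It holds in the
usual structural model, with diagonal pivots and no cancellation. The cost is a
sum over levels of products of univariate quantities. For uniform $C^k$
continuity on a cubic mesh, for instance, the optimum is
\[
\text{FLOPS}=\Theta\bigl(Np^{2d}+(k+1)^3N^{3(d-1)/d}\bigr).
\]
A second result, Theorem~\ref{t:alg}, concerns $C^{p-1}$ reaction--diffusion
matrices in two dimensions. It gives a lower bound, explicit in $p$, for all
rational algorithms that produce the determinant.

Several of our tools are borrowed. Recursive cutting at a sparsest cut is studied
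in \cite{KVV}, and bounding separators by routing paths is the method of
\cite{LR}. Lower bounds from separating cliques of the filled graph go back to
\cite{GRE,AKR}. What is new is the control of the separators for arbitrary knots
(Lemma~\ref{l:ends}) and the count that sums the cliques over all levels without
a logarithmic loss (Lemma~\ref{l:count}). Theorem~\ref{t:alg} uses the derivative
method of Baur and Strassen \cite{BS}. A related hardness result for a planar
problem, counting perfect matchings, is due to Curticapean and Wang \cite{CW}.

We begin by describing the solver and its elimination tree. We then bound the
cost of one Schur complement, of the whole solver, and of any competing ordering.
Next we evaluate the estimates for particular spaces. Finally we treat arbitrary
algorithms in two dimensions.

\section{Multi-frontal direct solver algorithm}\label{s:alg}

Given a basis of a spline space, call a basis function \emph{active} on an
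element if it is not identically zero there. The graph $\cG$ of the linear system
joins two basis functions when they are active on a common element. Eliminating
an unknown removes it from the graph and joins all its remaining neighbors to one
another. The original and added edges form the \emph{filled graph}, which is
chordal \cite{Rose}.

For a given ordering, let $\mu_v$ be one plus the number of remaining neighbors
of $v$ when $v$ is eliminated. This is the length of its column in the triangular
factor. Define
\[
\mathcal C_\gamma=\sum_v\mu_v^\gamma\qquad(\gamma>0).
\]
The Cholesky factorization stores $\mathcal C_1$ numbers and takes
$\mathcal C_2$ FLOPS. The same holds, up to constant factors, for $LU$
factorization with diagonal pivots. Any multi-frontal solver spends at least this
much on the ordering that it induces.

\subsection{Single level: cutting a segment}

Consider univariate B-splines $b_1,\dots,b_n$ of degree $p\ge1$ on an open knot
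vector. The \emph{breakpoint} $e$ separates the elements $e$ and $e+1$ and has
multiplicity $m_e\in\{1,\dots,p\}$. The B-splines active on element $e$ have the
indices
\[
J_e=\{a_e,\dots,a_e+p\},\qquad a_1=1,\quad a_{e+1}=a_e+m_e,
\]
and they are linearly independent on that element \cite{deBoor}. The
\emph{weight} of breakpoint $e$ is
\[
w_e=|J_e\cap J_{e+1}|=p+1-m_e ,
\]
so the space is $C^{w_e-1}$ there. The two ends of the domain have weight zero.

A \emph{segment} $I$ is a union of consecutive elements. Let $J(I)$ be the
interval of indices active on $I$, and let $n(I)=|J(I)|$. A breakpoint $e$ inside
$I$ cuts it into segments $I'$ and $I''$ with
\begin{equation}\label{e:add}
n(I')+n(I'')=n(I)+w_e .
\end{equation}
We compare the weight of the cut with the size of the smaller part:
\[
s_I(e)=\min\{n(I'),n(I'')\},\qquad
\varphi(I)=\min_{e\text{ inside }I}\frac{w_e}{s_I(e)} .
\]
For a single element we put $\varphi(I)=\infty$. For a segment of two quadratic
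elements, for example, $\varphi=1/3$ if the continuity is $C^0$ and
$\varphi=2/3$ if it is $C^1$. We always cut a segment at the leftmost breakpoint
that attains $\varphi(I)$.

\subsection{Multiple levels: clusters in $d$ dimensions}

For each integer $j\ge3$, start from the whole interval and keep cutting
segments with $\varphi\le2^{-j}$ until none is left. Call the resulting partition
$\cP_j$. Thus
\begin{equation}\label{e:stop}
\varphi(I)>2^{-j}\qquad\text{for all }I\in\cP_j .
\end{equation}
The place at which a segment is cut does not depend on $j$, so $\cP_{j-1}$
refines $\cP_j$. If $2^j>n$, then $\cP_j$ consists of the whole interval. All the
cuts can be found in $O(n^2)$ operations.

Now take the tensor product of $d$ such spaces, each with its own degree and
knots. Let $n_l$ and $\cP_j^l$ refer to direction $l$, so that
$N=n_1\cdots n_d$. A \emph{cluster of level $j$} is a box
$B=I_1\times\dots\times I_d$ with $I_l\in\cP_j^l$. A box that occurs at several
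levels counts as a different cluster at each. We write
\[
|B|=\prod_{l=1}^d n(I_l),\qquad \tau(B)=2^{-j}|B| .
\]
The clusters of level $j-1$ contained in $B$ are its children. This defines the
elimination tree of Algorithm~\ref{a:mf}.

\begin{algorithm}
\caption{Multi-frontal algorithm for arbitrary knots}\label{a:mf}
\begin{algorithmic}[1]
\State Compute the partitions $\cP_j^l$ in each direction $l$
\For{$j=3,4,\dots$, while unknowns remain}
\For{each cluster $B$ of level $j$}
\State Form a front on the unknowns active on $B$ that were not eliminated at a lower level
\State Add in the Schur complements of the children of $B$
\State Add in the unused matrix entries in the rows and columns of unknowns supported in $B$
\State Eliminate the unknowns of the front that are supported in $B$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Throughout level $j$, any two adjacent unknowns are active on a common cluster of
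that level. Indeed, this is true of the original edges, and it passes from one
level to the next. It is preserved by elimination, because an unknown supported
in $B$ is active on no other cluster of the same level, so all its neighbors are
active on $B$. Hence the front of $B$ contains the whole column of each unknown
eliminated in $B$.

\section{Computational complexity and memory usage}\label{s:cost}

The quantity that governs the cost is
\begin{equation}\label{e:Phi}
\Phi_\gamma=\sum_B\tau(B)^{\gamma+1}
=\sum_{j\ge3}2^{-j(\gamma+1)}\prod_{l=1}^d\;\sum_{I\in\cP_j^l}n(I)^{\gamma+1}.
\end{equation}
The series is geometric once $2^j>\max_l n_l$. We write $X\lesssim Y$ if
$X\le CY$ with $C$ depending only on $d$ and $\gamma$, and $X\asymp Y$ if also
$Y\lesssim X$.

\begin{theorem}\label{t:main}
Consider any continuous tensor-product spline space in $d\ge1$ dimensions, as in
Section~\ref{s:alg}, and let $\gamma>0$.
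\begin{enumerate}
\item[(a)] In the B-spline basis, Algorithm~\ref{a:mf} has
$\mathcal C_\gamma\le(8d)^{\gamma+1}\Phi_\gamma$. With dense fronts it takes
$O(\Phi_2)$ FLOPS and stores $O(\Phi_1)$ factor entries. Its fronts have order at
most $8d\max_B\tau(B)$.
\item[(b)] For every basis of the space and every ordering,
$\mathcal C_\gamma\gtrsim\Phi_\gamma$ and $\max_v\mu_v\gtrsim\max_B\tau(B)$.
\end{enumerate}
Thus Algorithm~\ref{a:mf} minimizes the FLOPS, the factor storage and the largest
front simultaneously, up to factors that depend only on $d$.
\end{theorem}

\subsection{Cost of the Schur complement}

A segment of $\cP_j$ may be much shorter than the segment in which one of its
ends was chosen. We must show that this end is still light.

\begin{lemma}\label{l:ends}
Let $t=2^{-j}$ and $I\in\cP_j$.
\begin{enumerate}
\item[(i)] One end of $I$ has weight at most $t\,n(I)$, and the other has weight
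at most $2t\,n(I)$. If $I$ is not the whole interval, the first of these can be
taken to be a breakpoint.
\item[(ii)] $n\le\sum_{I'\in\cP_j}n(I')\le2n$.
\item[(iii)] If $j\ge4$, the breakpoints of $\cP_{j-1}$ inside $I$ have total
weight at most $4t\,n(I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) There is nothing to prove for the whole interval. Otherwise $I$ is one of the
two parts produced by a cut $e'$, and so $w_{e'}\le t\,n(I)$. Let $e$ be the other
end of $I$. If $e$ is an end of the domain, its weight is zero. If not, $e$ was
chosen earlier, in a segment $I^*$ with $\varphi(I^*)\le t$ that has both $e$ and
$e'$ inside it. Moving the cut of $I^*$ from $e$ to $e'$ changes the size of each
part by at most $n(I)$. Since $e$ attains $\varphi(I^*)$,
\[
w_e=\varphi(I^*)\,s_{I^*}(e)\le\varphi(I^*)\bigl(s_{I^*}(e')+n(I)\bigr)
\le w_{e'}+t\,n(I)\le2t\,n(I).
\]

(ii), (iii) Suppose that a segment $S$ is divided into members of $\cP_i$, with
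$i\ge3$, by breakpoints of total weight $W$. By \eqref{e:add} the sizes of the
pieces add up to $n(S)+W$. Each of these breakpoints is an end of two pieces, so
(i) gives $2W\le3\cdot2^{-i}(n(S)+W)$. As $2^{-i}\le1/8$, it follows that
$W\le2^{1-i}n(S)$. For (ii) take $i=j$ and let $S$ be the whole interval. For
(iii) take $i=j-1$ and $S=I$.
\end{proof}

\begin{lemma}\label{l:front}
The front of a cluster $B$ has order $f(B)\le8d\,\tau(B)$.
\end{lemma}

\begin{proof}
At level $3$ we have $f(B)=|B|=8\tau(B)$. Let $j\ge4$ and $t=2^{-j}$. A B-spline
in the front of $B$ is supported in no cluster of level $j-1$. Hence, in some
direction $l$, its univariate factor is active on both sides of a breakpoint of
$\cP_{j-1}^l$ that lies inside $I_l$ or at one of its ends. By
Lemma~\ref{l:ends} there are at most $(4t+3t)\,n(I_l)$ such factors. Multiplying
by the sizes in the other directions and summing over $l$ gives
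$f(B)\le7d\,t|B|$.
\end{proof}

\subsection{Cost of the multi-frontal solver}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
At most $f(B)$ unknowns are eliminated in $B$, and each has $\mu_v\le f(B)$. By
Lemma~\ref{l:front},
\[
\mathcal C_\gamma\le\sum_Bf(B)^{\gamma+1}\le(8d)^{\gamma+1}\Phi_\gamma .
\]
A dense front of order $f$ needs $O(f^3)$ FLOPS and $O(f^2)$ storage. This
includes bringing in its matrix entries and passing its Schur complement to the
parent.
\end{proof}

\subsection{Cost of an arbitrary ordering}

We first reduce to the B-spline basis.

\begin{lemma}\label{l:basis}
The graph of any basis of the space contains a copy of the B-spline graph on the
same number of vertices.
\end{lemma}

\begin{proof}
Write the basis as $\psi_a=\sum_vT_{va}B_v$, where the $B_v$ are the
tensor-product B-splines. Since $\det T\ne0$, there is a bijection $\pi$ with
$T_{\pi(a),a}\ne0$ for all $a$. The B-splines active on an element are linearly
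independent there, so $\psi_a$ is active wherever $B_{\pi(a)}$ is. Thus $\psi_a$
and $\psi_{a'}$ are adjacent whenever $B_{\pi(a)}$ and $B_{\pi(a')}$ are.
\end{proof}

Adding edges cannot decrease any $\mu_v$. From now on we therefore use the
B-spline basis, with an arbitrary fixed ordering.

The \emph{core} $K(I)$ of a segment $I\in\cP_j$ is obtained by removing
$\lfloor n(I)/4\rfloor$ indices from each end of $J(I)$. It has at least $n(I)/2$
members. By Lemma~\ref{l:ends}(i) each end of $I$ has weight at most $n(I)/4$, so
the B-splines of the core are supported in $I$. For a cluster we put
$K(B)=\prod_lK(I_l)$ and $J(B)=\prod_lJ(I_l)$.

\begin{lemma}\label{l:band}
Let $t=2^{-j}$ and $I\in\cP_j$. Two distinct indices of $K(I)$ are adjacent if
they differ by at most $\beta(I)=\lfloor t\,n(I)/4\rfloor+1$.
\end{lemma}

\begin{proof}
Suppose that $i<i'$ lie in $K(I)$ and are not adjacent. Let $e$ be the last
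element on which $b_i$ is active. Then $b_{i'}$ is active only on later elements,
so the breakpoint $e$ is inside $I$. The indices of $J_e\cap J_{e+1}$ lie
strictly between $i$ and $i'$, which gives $w_e\le i'-i-1$.

The part of $I$ to the left of $e$ carries all indices of $J(I)$ up to $i$, and
the part to the right carries all those from $i'$ on. Hence $s_I(e)>n(I)/4$. By
\eqref{e:stop}, $w_e>t\,n(I)/4$, so $w_e\ge\beta(I)$ and $i'-i>\beta(I)$.
\end{proof}

The next lemma uses the separator theorem of Gilbert, Rose and Edenbrandt
\cite{GRE}: every chordal graph has a clique whose removal leaves no connected
component with more than half of the original vertices.

\begin{lemma}\label{l:clique}
Let $B$ be a cluster of level $j$ and let $V=V_1\times\dots\times V_d$, where
$V_l$ is a nonempty subinterval of $K(I_l)$. Then $V$ contains a clique of the
filled graph with at least $2^{-j}|V|/(10d)$ vertices.
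\end{lemma}

\begin{proof}
Put $t=2^{-j}$. The filled graph restricted to $V$ is chordal. Let $Q$ be a
clique given by the separator theorem.

Choose $u,v\in V$ and residues $r_l$ modulo $\beta(I_l)$, all uniformly and
independently. Join $u$ to $v$ through the corners
\[
z_l=(v_1,\dots,v_l,u_{l+1},\dots,u_d),\qquad l=0,\dots,d .
\]
Between $z_{l-1}$ and $z_l$, visit in order the intermediate points whose $l$th
index is congruent to $r_l$. By Lemma~\ref{l:band} this is a path of $\cG$ inside
$V$.

A given point of $V$ is a corner with probability at most $(d+1)/|V|$. It is an
intermediate point of the $l$th leg with probability at most
\[
\frac{|V_l|}{|V|}\cdot\frac1{\beta(I_l)}\le\frac4{t|V|}.
\]
Since $(d+1)t\le d$, the path meets $Q$ with probability at most
$5d|Q|/(t|V|)$. On the other hand, it avoids $Q$ only if $u$ and $v$ lie in the
same component of $V\setminus Q$, and this has probability at most $1/2$.
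Therefore $|Q|\ge t|V|/(10d)$.
\end{proof}

The cliques of nested clusters may overlap, so their costs cannot simply be
added. We avoid the overlap by grouping the clusters according to $\tau(B)$. Let
$\nu(\tau)$ be the number of clusters, of all levels, with
$\tau\le\tau(B)<2\tau$. This number is finite. Put $\kappa=1/(40d\,2^d)$.

\begin{lemma}\label{l:count}
For every $\tau>0$,
\[
\#\{v:\mu_v\ge\kappa\tau/2\}\ \ge\ \frac{\kappa\,\tau\,\nu(\tau)}{4(2d+1)} .
\]
\end{lemma}

\begin{proof}
Among the clusters counted by $\nu(\tau)$, choose a family of at least
$\nu(\tau)/(2d+1)$ whose levels are congruent modulo $2d+1$. The ancestor
relation of the elimination tree makes this family a forest. In the rest of the
proof, children and leaves refer to this forest. There are at least as many
leaves as nodes with two or more children, so at least half of the nodes have at
most one child. To each such node $B$ we assign a product of intervals
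$V(B)\subset K(B)$.

If $B$ is a leaf, let $V(B)=K(B)$. Otherwise let $B'=\prod_lI_l'$ be its only
child. The levels of $B$ and $B'$ differ by at least $2d+1$, and
$\tau(B')<2\tau(B)$. Hence $|B'|<4^{-d}|B|$, and so $n(I_l')<n(I_l)/4$ for some
$l$. The set $K(I_l)\setminus J(I_l')$ consists of at most two intervals, and one
of them has more than $n(I_l)/8$ members. Take that interval in direction $l$ and
the full cores in the other directions. The resulting set $V(B)$ is disjoint from
$J(B')$. In both cases $|V(B)|\ge2^{-d-2}|B|$.

The sets $V(B)$ are pairwise disjoint. Indeed, two unrelated clusters have no
element in common, so their cores are disjoint. If instead $B''$ is a descendant
of $B$, then $V(B'')\subset J(B'')\subset J(B')$, where $B'$ is the only child of
$B$.

By Lemma~\ref{l:clique}, each $V(B)$ contains a clique $Q$ of the filled graph
with $|Q|\ge\kappa\tau$. The $i$th last vertex of $Q$ to be eliminated has
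$\mu_v\ge i$. So at least $|Q|/2$ vertices of $Q$ have $\mu_v\ge|Q|/2$. Summing
over the chosen nodes proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
Let $\tau$ run over the integer powers of two. By Lemma~\ref{l:count},
\[
\Phi_\gamma\le\sum_\tau(2\tau)^{\gamma+1}\nu(\tau)
\lesssim\sum_\tau\tau^\gamma\,\#\{v:\mu_v\ge\kappa\tau/2\}
=\sum_v\ \sum_{\tau\le2\mu_v/\kappa}\tau^\gamma
\lesssim\mathcal C_\gamma .
\]
Lemma~\ref{l:clique} with $V=K(B)$ gives $\max_v\mu_v\ge\kappa\tau(B)$ for every
$B$.
\end{proof}

If all $n_l\ge4$, the theorem remains true when Dirichlet conditions remove the
boundary B-splines on some faces. The fronts can only shrink. By
Lemma~\ref{l:ends}(i) every segment has $n(I)\ge4$, so the cores used in the
lower bound contain no boundary B-spline.

\section{Estimates for particular spaces}\label{s:spaces}

To evaluate \eqref{e:Phi} we need an upper bound for the size of a segment.

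\begin{lemma}\label{l:size}
Let $I\in\cP_j$. Suppose that some set of breakpoints of weight at most $w$
divides $I$ into pieces with at most $D$ active B-splines each. Then
$n(I)\le D+2^{j+1}w$.
\end{lemma}

\begin{proof}
We may assume that $x=(n(I)-D)/2>0$. The last breakpoint of the set has at least
$2x$ B-splines active to its left in $I$. Let $e$ be the first one that has at
least $x$. It has at most $x+D$ to its left, and hence at least $x$ to its right.
By \eqref{e:stop}, $2^{-j}<w/x$.
\end{proof}

Suppose that direction $l$ has degree $p_l$ and uniform continuity $C^{k_l}$, and
define
\[
\lambda_{j,l}=\min\bigl\{n_l,\ \max\{p_l+1,\ 2^j(k_l+1)\}\bigr\}.
\]
Lemma~\ref{l:ends}(i) and Lemma~\ref{l:size} with $D=p_l+1$ give
$\lambda_{j,l}\le n(I)\le3\lambda_{j,l}$ for all $I\in\cP_j^l$. By
Lemma~\ref{l:ends}(ii), we obtain
\begin{equation}\label{e:uniform}
\Phi_\gamma\asymp N\sum_{j\ge0}2^{-j(\gamma+1)}\prod_{l=1}^d\lambda_{j,l}^\gamma .
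\end{equation}
The added terms $j=0,1,2$ are comparable to the term $j=3$.

\paragraph{Estimates for $C^k$ B-splines}
Let all directions have the same $p$, $k$ and $n$. The terms of
\eqref{e:uniform} decrease geometrically while $2^j(k+1)\le p+1$, and again once
$2^j(k+1)\ge n$. In between, consecutive terms have ratio
$2^{d\gamma-\gamma-1}$. Therefore
\begin{equation}\label{e:iso}
\Phi_\gamma\asymp Np^{d\gamma}+(k+1)^{\gamma+1}N^{(\gamma+1)(d-1)/d}
\qquad\text{if }d\gamma\ne\gamma+1 .
\end{equation}
For $d=2$ and $\gamma=1$, the middle range has $\log_2(n/p)+O(1)$ levels, each
contributing $(k+1)^2N$. Table~\ref{tab} lists the results. The cases $k=0$ and
$k=p-1$ show that the final estimates of \cite{Source} cannot be improved by any
ordering or basis.

\begin{table}[htp]
\centering
\caption{Order of the least cost over all orderings and bases, for degree $p$,
continuity $C^k$ with $0\le k\le p-1$, and equally many elements in each
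direction.}\label{tab}
\begin{tabular}{lll}
\hline
 & FLOPS & Memory\\
\hline
$d=1$ & $Np^2$ & $Np$\\
$d=2$ & $Np^4+(k+1)^3N^{3/2}$ & $Np^2+(k+1)^2N\log(N/p^2)$\\
$d\ge3$ & $Np^{2d}+(k+1)^3N^{3(d-1)/d}$ & $Np^d+(k+1)^2N^{2(d-1)/d}$\\
\hline
\end{tabular}
\end{table}

\paragraph{Estimates for 3D B-splines of mixed degrees}
Take maximal continuity, $n$ B-splines in each direction, and degrees
$p_1\le p_2\le p_3$. Then $\lambda_{j,l}\asymp\min\{n,2^jp_l\}$. With this
replacement, consecutive terms of \eqref{e:uniform} have ratio
$2^{a\gamma-\gamma-1}$ on the range where exactly $a$ directions satisfy
$2^jp_l<n$. For $\gamma=2$ the terms peak at $2^j\asymp n/p_2$. For $\gamma=1$
they are constant on $n/p_3\le2^j\le n/p_2$ and decay geometrically on both
sides. The least costs are thus
\[
\text{FLOPS}\asymp p_1^2\,p_2\,N^2,\qquad
\text{Memory}\asymp p_1p_2N^{4/3}\bigl(1+\log(p_3/p_2)\bigr).
\]
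In particular, the order of the FLOPS does not depend on the largest degree.

\paragraph{Estimates for refined isogeometric analysis}
Start from the $C^{p-1}$ space with $n_0$ B-splines in each direction, and let
$N_0=n_0^d$. A \emph{refinement} raises the multiplicities of any existing
breakpoints, to at most $p$, independently in each direction.

\begin{corollary}\label{c:riga}
Let $d\ge2$, $0<\varepsilon\le1$ and $\theta=\min\{n_0,p/\varepsilon\}$. Over all
refinements with at most $(1+\varepsilon)N_0$ unknowns, and over all bases and
orderings,
\[
\min\mathcal C_2\ \asymp\ N_0^{3(d-1)/d}+N_0\,p^3\,\theta^{2d-3}.
\]
This order is attained by equally spaced $C^0$ hyperplanes.
\end{corollary}

\begin{proof}
By Theorem~\ref{t:main} it suffices to estimate $\Phi_2$. Note that
$\theta\ge p$.

\emph{Lower bound.} In each direction, $n_0\le n_l\le(1+\varepsilon)n_0$. The
first level with $2^j>2n_0$ has a single cluster and contributes
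$\gtrsim N_0^3/n_0^3$. This is the first term.

Call a breakpoint \emph{weak} if $w_e\le p/2$. It adds $p-w_e\ge p/2$ B-splines,
so each direction has at most $2\varepsilon n_0/p\le2n_0/\theta$ weak
breakpoints. Choose $j$ with $8\theta/p\le2^j<16\theta/p$. By
Lemma~\ref{l:ends}(i), a segment of $\cP_j^l$ is the whole interval, or has a
weak end, or has $n(I)>4\theta$. With Lemma~\ref{l:ends}(ii) this shows that
there are at most $6n_0/\theta$ segments. Their sizes add up to at least $n_0$,
so convexity gives $\sum_In(I)^3\ge n_0\theta^2/36$. Level $j$ therefore
contributes $\gtrsim(p/\theta)^3(n_0\theta^2)^d$. This is the second term.

\emph{Upper bound.} Let $g=\lceil2dp/\varepsilon\rceil$, and give every $g$th
breakpoint multiplicity $p$. Each direction gains at most
$\varepsilon n_0/(2d)$ B-splines, so
$N\le\exp(\varepsilon/2)N_0\le(1+\varepsilon)N_0$. Apply Lemma~\ref{l:size} with
$(D,w)=(p+1,p)$ and with $(D,w)=(p+g,1)$. For $I\in\cP_j^l$ this gives
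\[
n(I)\lesssim\min\bigl\{n_0,\ 2^jp,\ \max\{\theta,2^j\}\bigr\}
\le\min\{2^jp,\theta\}+\min\{2^j,n_0\}.
\]
By Lemma~\ref{l:ends}(ii), and because $2d>3$,
\[
\Phi_2\lesssim N_0\sum_j2^{-3j}
\bigl(\min\{2^jp,\theta\}^{2d}+\min\{2^j,n_0\}^{2d}\bigr)
\lesssim N_0\bigl(p^3\theta^{2d-3}+n_0^{2d-3}\bigr).\qedhere
\]
\end{proof}

The best speed-up over the optimally ordered $C^{p-1}$ space is therefore of
order
\[
\min\bigl\{p^3,\ (n_0/\theta)^{2d-3}\bigr\}.
\]
It reaches the order $p^3$ when $\varepsilon n_0\gtrsim p^4$ in two dimensions,
and when $\varepsilon n_0\gtrsim p^2$ in three.

\section{Cost of arbitrary algorithms in two dimensions}\label{s:any}

Theorem~\ref{t:main} leaves open whether cancellation, off-diagonal pivots or an
entirely different algorithm could remove the cost of continuity. We now address
this for the Galerkin matrices
\[
A(c)_{uv}=\int_{[0,1]^2}\nabla B_u\cdot\nabla B_v+c\,B_uB_v
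\]
of the operator $-\Delta+c$ with natural boundary conditions.

By a \emph{rational algorithm} we mean a finite computation tree whose input is
the list of matrix entries. It may add, subtract, multiply, divide, use arbitrary
real constants and branch on signs. It may be tailored to the spline space. Let
$\omega\ge2$ be the exponent of matrix multiplication. A recent preprint
\cite{OpenAI} gives $\omega\le9/4$; nothing below depends on its value.

\begin{theorem}\label{t:alg}
Let $d=2$ and $p\ge2$. Let all interior knots be simple, with $n\ge2(p+1)$
B-splines in each direction, and let $N=n^2$. Fix $0<\delta<1$. Suppose that a
rational algorithm returns $\det A(c)$ for every smooth $c$ with
$\max|c-1|<\delta$. Then on some such input it performs at least
\[
\frac1{16}\left(\frac{p\sqrt N}{144}\right)^{\omega}
\]
multiplications and divisions. Conversely, for each $\eta>\omega$, the matrix
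$A(c)$ can be factored and its determinant found in $O_\eta((p\sqrt N)^\eta)$
operations.
\end{theorem}

An $LU$ or $LDL^T$ factorization with any pivoting yields the determinant after
at most $N$ further multiplications. The lower bound, less $N$, thus applies to
every rational algorithm for these factorizations.

We use three known results; see also \cite{BCS}.
\begin{enumerate}
\item[(R1)] A rational function computed with $L$ multiplications and divisions
can be computed, together with its gradient, with $3L$ of them \cite{BS}. Linear
operations are free here.
\item[(R2)] Suppose that a program with $L$ multiplications and divisions is
defined at a point. Then the quadratic Taylor terms of all its outputs at that
point lie in the span of $L$ products of two linear forms \cite{Strassen}.
\item[(R3)] The trilinear form $\tr(XYZ)$ on $m\times m$ matrices has border rank
at least $m^\omega$ \cite[Chapters 15 and 20]{BCS}. The border rank of a form is
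the least $r$ for which it is a limit of sums of $r$ products of three linear
forms, one in each argument.
\end{enumerate}

Let $\cM$ be the vector space of mass matrices $(\int cB_uB_v)_{u,v}$, where $c$
is any smooth function. Call a univariate index \emph{early} if it is at most
$p+1$. Let $\cD$ be the set of unknowns $(i,i')$ with $i$ or $i'$ early. Call a
vector in $\mathbb R^n$ \emph{local} if it is supported on at most $p+1$
consecutive indices, none of them early.

\begin{lemma}\label{l:mass}
The space $\cM$ contains a positive semidefinite matrix $R_0$ whose kernel
consists of the vectors that vanish on $\cD$. For local $u$ and $v$, it also
contains a matrix
\[
E(u,v)=(u\otimes v)(u\otimes v)^T+R,
\]
where $R$ is positive semidefinite and supported on $\cD\times\cD$.
\end{lemma}

\begin{proof}
In one variable, the products $b_ib_{i'}$ with $i'>p+1$ and $i'-p\le i\le i'$ are
linearly independent. To see this, take the least $i'$ that occurs in a relation,
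and restrict to the first element on which $b_{i'}$ is active. All later
B-splines vanish there. What remains is $b_{i'}$ times a combination of
$b_{i'-p},\dots,b_{i'}$, and these are independent on that element.

The integrals of these products against a smooth weight can therefore be
prescribed freely. So for local $u$ there is a univariate mass matrix
$uu^T+F_u$, where $F_u$ is supported on the early indices. A nonnegative bump in
the first element gives a mass matrix $F$ that is supported on the early indices
and is positive definite on them. After adding a multiple of $F$, we may assume
that $F_u$ is positive semidefinite.

The same holds in the second direction, with matrices $F'$ and $F'_v$. Kronecker
products of univariate mass matrices belong to $\cM$. We can thus take
\[
E(u,v)=(uu^T+F_u)\otimes(vv^T+F'_v),\qquad R_0=F\otimes M'+M\otimes F',
\]
where $M$ and $M'$ are the univariate mass matrices of weight one.
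\end{proof}

The next lemma places a dense symmetric matrix of order about $p\sqrt N$ inside
the problem.

\begin{lemma}\label{l:wires}
There are an integer $m\ge pn/24$, an $N\times m$ matrix $P$ of rank $m$, and a
positive semidefinite $H\in\cM$ whose kernel is the range of $P$, such that
$X\mapsto P^TXP$ maps $\cM$ onto the symmetric $m\times m$ matrices.
\end{lemma}

\begin{proof}
Let $h=\lfloor p/2\rfloor$ and $\rho=\lfloor(n-p-1)/(2h)\rfloor\ge1$. Divide the
first $2h\rho$ indices that are not early into $\rho$ blocks of $2h$ consecutive
indices. Denote the indices of block $a$, in order, by
$x_{a1},\dots,x_{ah},y_{a1},\dots,y_{ah}$.

For $1\le a\le\rho$ and $1\le r,s\le h$, define the \emph{wire} $(a,r,s)$ to be
the following set of unknowns, made of a horizontal and a vertical part:
\[
\{(x_{br},x_{as}):1\le b\le\rho\}\ \cup\ \{(y_{ar},y_{bs}):1\le b\le\rho\}.
\]
The wires are disjoint and avoid $\cD$. An unknown with one $x$ index and one $y$
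index lies on no wire. Since $\rho\ge n/(8h)$ and $h\ge p/3$, the number of wires
is $m=\rho h^2\ge pn/24$. Let the columns of $P$ be their indicator vectors.

Write $[i]$ for the $i$th unit vector. Consider the following products of local
vectors, for all admissible values of the indices:
\begin{gather*}
[i]\otimes[i']\qquad\text{for $(i,i')$ outside $\cD$ and outside all wires},\\
([x_{br}]-[x_{b+1,r}])\otimes[x_{as}],\qquad
[y_{ar}]\otimes([y_{bs}]-[y_{b+1,s}]),\\
([x_{ar}]-[y_{ar}])\otimes([x_{as}]+[y_{as}]).
\end{gather*}
Take a vector that vanishes on $\cD$. Orthogonality to the first line says that
it vanishes off the wires. Orthogonality to the second says that it is constant
on each part of each wire. Given these, orthogonality to the third says that the
two constants of each wire agree. Hence $H=R_0+\sum E(u,v)$, with the sum taken
over the listed products $u\otimes v$, has the range of $P$ as its kernel.

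Finally, take two wires $\alpha=(a,r,s)$ and $\alpha'=(a',r',s')$, possibly
equal. The vectors $u=[x_{a'r}]+[y_{a'r'}]$ and $v=[x_{as}]+[y_{as'}]$ are local,
and $P^T(u\otimes v)=[\alpha]+[\alpha']$. Since the wires avoid $\cD$,
\[
P^TE(u,v)P=([\alpha]+[\alpha'])([\alpha]+[\alpha'])^T .
\]
These matrices span the symmetric $m\times m$ matrices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:alg}]
The admissible inputs contain a neighborhood of $A(1)$ in the affine space
$\cA=A(1)+\cM$. The computation tree has finitely many paths. So one path is
followed on a set of admissible inputs that lies in no proper algebraic subset of
$\cA$. This path computes $\det$ as a rational function on $\cA$. Let $L$ be its
number of multiplications and divisions. Since $\det$ is not affine on $\cA$, we
have $L\ge1$.

Apply (R1) to $z\det A$, where $z$ is a new variable, and then substitute
$z=\xi/\det A$ for a generic constant $\xi$. This computes the gradient of
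$\log|\det A|$ on $\cA$ with at most $4L+4$ multiplications and divisions. The
third derivative of $\log|\det A|$ is $2T_G$, where $G=A^{-1}$ and
\[
T_G(X,Y,Z)=\tr(GXGYGZ),\qquad X,Y,Z\in\cM .
\]
By (R2) and polarization, $T_G$ has rank at most $8L+8$ for all $A$ in a dense
subset of $\cA$. Consequently $T_G$ has border rank at most $8L+8$ whenever $G$
is a limit of inverses of matrices in $\cA$.

Take $P$ and $H$ from Lemma~\ref{l:wires}, and let $W=P^TA(1)P$, which is
positive definite. Block inversion with respect to the kernel of $H$ and its
orthogonal complement shows that
\[
\bigl(A(1)+\sigma H\bigr)^{-1}\longrightarrow G=PW^{-1}P^T
\qquad(\sigma\to\infty).
\]
For this $G$ we have $T_G(X,Y,Z)=\tr(\hat X\hat Y\hat Z)$, where
$\hat X=W^{-1/2}P^TXPW^{-1/2}$, and likewise for $Y$ and $Z$. By
Lemma~\ref{l:wires}, these three matrices range over all symmetric $m\times m$
matrices.

Let $m'=\lfloor m/3\rfloor$ and choose three disjoint blocks of $m'$ indices.
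Restrict $\hat X$, $\hat Y$ and $\hat Z$ to the block positions $(1,2)$, $(2,3)$
and $(3,1)$ respectively, together with the transposed positions. The form then
becomes the trace of a product of three arbitrary $m'\times m'$ matrices.
Restriction does not increase the border rank, so (R3) gives
\[
16L\ge8L+8\ge\max\{1,m'\}^\omega\ge(m/6)^\omega\ge(pn/144)^\omega .
\]

For the converse, a positive definite front of order $f$ can be processed in
$O_\eta(f^\eta)$ operations \cite{BH}. By Lemma~\ref{l:front},
Algorithm~\ref{a:mf} then costs $O_\eta(\Phi_{\eta-1})$. By \eqref{e:iso} this is
$O_\eta(Np^{2\eta-2}+(p\sqrt N)^\eta)$. The second term dominates because
$p\le\sqrt N$ and $\eta>2$.
\end{proof}

\section{Conclusions}

We have determined, up to constants that depend only on the dimension, the least
FLOPS and factor storage of Gaussian elimination on any continuous tensor-product
spline space. The optimum depends on the knots only through univariate
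partitions, and one elimination tree built from those partitions attains it. The
factor $p^3$ that separates $C^{p-1}$ from $C^0$ spaces on large meshes is
therefore a property of the spaces, which no ordering or basis removes. In two
dimensions, for the reaction--diffusion problem of Section~\ref{s:any}, every
rational factorization algorithm faces an effective problem size of order
$p\sqrt N$.

Collier et al.\ \cite{Source} pointed out that adaptive isogeometric methods
should account for the solver cost of each type of refinement. Formula
\eqref{e:Phi} supplies the order of that cost for any tensor-product refinement,
without forming the matrix. Corollary~\ref{c:riga} solves the resulting design
problem, up to constants, for continuity reduction on a fixed cubic mesh.

The constants have not been optimized, and we report no numerical experiments.
The lower bounds do not apply to approximate solvers based on low-rank
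compression \cite{MO}, or to methods that exploit separable coefficients
\cite{ST}. Theorem~\ref{t:alg} concerns determinants and factorizations rather
than the solution for one right-hand side, and we have no matching analogue of it
in three dimensions.

\end{document}
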